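\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts}
\usepackage[ruled,linesnumbered,noend,noline]{algorithm2e}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\oo}{\mathbf{o}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\supp}{\mathit{supp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kSC}{\textsf{kSC}}
\newcommand{\FB}{\textsf{FastSG}}
\newcommand{\FBo}{\textsf{SGOpt}}

\begin{document}
\title{A Short Analysis of Stochastic Greedy for the $k$-Submodular Cover Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Analysis of Stochastic Greedy}
\institute{}
\maketitle

\begin{abstract}
Nguyen, Tran, Giang and Pham proposed the algorithm \FB{} for monotone
$k$-Submodular Cover. Their main theorem gives it the bicriteria ratio
$((1+\epsilon)\ln\frac1\delta,\frac{1-\delta}{2})$, with probability
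$1-\delta$ and a nearly linear number of queries. We complete the
specification of the algorithm and give a short proof of this theorem for all
$\epsilon,\delta\in(0,1)$. Each iteration contracts the fourth moment of the
missing utility, and Markov's inequality finishes the argument. We also show,
in one paragraph, that a deterministic threshold rule attains the same
guarantee with fewer queries.
\keywords{Approximation algorithm \and Stochastic greedy \and $k$-Submodular Cover.}
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many selection tasks ask both which items to use and which of $k$ roles each
should play. Examples are seeding a social network with several topics and
installing sensors of several kinds~\cite{OY}. When returns diminish, the
utility is modelled by a \textit{$k$-submodular function} on $(k+1)^V$, the
family of tuples of $k$ disjoint subsets of an $n$-element set $V$. We
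consider the associated covering problem.

\begin{definition}[\kSC{} problem]
The input is a monotone $k$-submodular function $f$ and a threshold
$0<T\le\max_{\x}f(\x)$. The task is to minimize the size
$|\x|=\sum_i|X_i|$ over all $\x=(X_1,\ldots,X_k)\in(k+1)^V$ with $f(\x)\ge T$.
The minimum is denoted by $\opt$.
\end{definition}

Fix $\epsilon,\delta\in(0,1)$ and put
\[
B=(1+\epsilon)\ln(1/\delta)\cdot\opt .
\]
The main theorem of Nguyen \emph{et al.}~\cite[Theorem~2]{NTGP} states that,
with probability at least $1-\delta$, their algorithm \FB{} finds a solution
of size at most $B$ and value at least $(1-\delta)T/2$, within the number of
queries shown in Table~\ref{tab:1}. The size bound has to be read as
$\max\{1,B\}$. Indeed, if $B<1$, then only the empty solution is small enough,
and its value is $0$.

\begin{table}[ht]
\caption{Guarantees for reaching the value $(1-\delta)T/2$. The first row is
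the statement of~\cite{NTGP}. Note that $\lceil B/2\rceil\le\max\{1,B\}$.}
\label{tab:1}
\centering
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\hline
\textbf{Algorithm}&\textbf{Size}&\textbf{Probability}&\textbf{Queries}\\
\hline
\FB{} (Theorem~\ref{thm:main})&$\max\{1,B\}$&$1-\delta$&
$O(\frac{nk\log^2n}{\epsilon}\log\frac n\delta)$\\
Threshold (Theorem~\ref{thm:det})&$\lceil B/2\rceil$&$1$&
$O(\frac{nk}{\epsilon}\log\frac n\delta)$\\
\hline
\end{tabular}
\end{table}

The proof in~\cite{NTGP} takes a union bound to make every sample meet an
optimal solution. It conditions on this event and then applies the recurrence
of the exact greedy algorithm. The last step is not valid, because a sample
can meet the optimum in its weak elements only. For example, let $f$ add up
the weights $2,1,\ldots,1$ of the chosen elements, and let $T=n+1$. Every
sample meets the optimum. Yet a small sample usually gives a first gain of
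$1$, whereas the recurrence needs $T/\opt>1$.

\textbf{Our contribution.}
We prove the theorem by following a single quantity, the missing utility. We
split each sample into eight independent blocks. The greedy choice is at least
as good as a choice from any one block, and multiplying these eight
inequalities shows that the fourth moment of the missing utility contracts.
No sample is required to succeed, so there is no union bound and no good event
to condition on. The only structural fact used is one inequality, which we
prove in a few lines.

The description of \FB{} in~\cite{NTGP} is incomplete, and we settle it as
follows.
\begin{enumerate}
\item \emph{Sample size.} For a guess $v$ of $\opt$, iteration $j$ is to
sample $\frac{n-j+1}{v-j+1}\ln\frac n\delta$ elements. This is undefined or
negative for $j\ge v+1$, a range that the loop enters when $\delta$ is small.
We impose the minimum sample size $8\lceil4n/v\rceil$ in all iterations. For
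$j\le v\le n$ this changes nothing once $\ln\frac n\delta\ge40$, and otherwise
it enlarges the sample by at most a constant factor. Our proof uses this
minimum.
\item \emph{Guesses.} The guesses are the powers of $1+\epsilon$. They stop at
$n$ in~\cite{NTGP}, although the proof there may need a larger one. We stop at
$3n$.
\item \emph{Conflicting descriptions.} A run has
$\lceil\frac v2\ln\frac1\delta\rceil$ iterations, which is the count used in
the value analysis of~\cite{NTGP}, rounded up. The output is the smallest
candidate that reaches the target value, as in the text of~\cite{NTGP}. The
pseudocode there selects by value, which does not control the size.
\end{enumerate}
A reader who wants only the guarantee, by any algorithm, needs just
Lemma~\ref{lem:gap} and Section~\ref{sec:det}.

\textbf{Additional Related Works.}
Pham \emph{et al.}~\cite{Pham} introduced \kSC{}, and Wang
\emph{et al.}~\cite{Wang} gave streaming algorithms for its weighted form. Li
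\emph{et al.}~\cite{Li} study the exact greedy algorithm, with $O(n^2k)$
queries, under an additional matroid constraint. They also report earlier
deterministic algorithms for \kSC{}, one of which uses $O(nk\log n)$ queries
for constant accuracy.

Lemma~\ref{lem:gap} is known. It comes from the exchange argument of Ward and
\v{Z}ivn\'y~\cite{WZ}, appears in essentially this form in Xiao
\emph{et al.}~\cite[Lemma~5]{Xiao}, and is also used in~\cite{NTGP}. The
sampling schedule of \FB{} goes back to Ohsaka and Yoshida~\cite{OY}. For
maximization with budget $v$, they obtain the ratio $1/2$ with high
probability after $v$ iterations. This does not cover the shorter runs that
\FB{} makes when $\ln\frac1\delta<2$.

Our estimate for a single block is that of Mirzasoleiman
\emph{et al.}~\cite[Lemma~2]{Lazy}. For $k=1$, Chen and Crawford~\cite{CC}
turn it into a high-probability guarantee by growing $O(\log\frac1\delta)$
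independent solutions. The step we add is the product over blocks, which makes
one run sufficient. Decreasing thresholds are due to Badanidiyuru and
Vondr\'ak~\cite{BV}, and Nie \emph{et al.}~\cite{Nie} applied them to
$k$-submodular maximization. Section~\ref{sec:det} is a direct adaptation of
the threshold algorithm for submodular cover in~\cite{CC}.

\textbf{Organization.}
Section~\ref{sec:pre} fixes notation, Section~\ref{sec:alg} contains the
algorithms and all proofs, and Section~\ref{sec:con} closes with a question.

\section{Preliminaries}
\label{sec:pre}

\textbf{$k$-set notions.}
Let $[k]=\{1,\ldots,k\}$. A member $\x=(X_1,\ldots,X_k)$ of $(k+1)^V$ is a
\textbf{$k$-set}. Its support is $\supp(\x)=\bigcup_iX_i$, and the elements of
$X_i$ have \textbf{position} $i$. We write $\zero$ for the empty $k$-set,
$(e,i)$ for the $k$-set holding only $e$ in position $i$, and
$\x\sqsubseteq\y$ if $X_i\subseteq Y_i$ for every $i$. The $i$-th sets of
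$\x\sqcap\y$ and $\x\sqcup\y$ are $X_i\cap Y_i$ and
$(X_i\cup Y_i)\setminus\bigcup_{j\ne i}(X_j\cup Y_j)$, respectively.

\textbf{$k$-submodular function.}
The defining inequality is
$f(\x)+f(\y)\ge f(\x\sqcap\y)+f(\x\sqcup\y)$ for all $\x,\y$. For
$e\notin\supp(\x)$, put
\[
\Delta_{(e,i)}f(\x)=f(\x\sqcup(e,i))-f(\x),\qquad
g_e(\x)=\max_{i\in[k]}\Delta_{(e,i)}f(\x).
\]
A maximizing $i$ is a \textbf{best position} for $e$. Monotonicity means that
all these gains are nonnegative. The defining inequality for $\x\sqcup(e,i)$
and $\y$ gives
\begin{equation}
\Delta_{(e,i)}f(\y)\le\Delta_{(e,i)}f(\x)\le g_e(\x)
\qquad(\x\sqsubseteq\y,\ e\notin\supp(\y)).
\label{eq:dr}
\end{equation}
As in~\cite{NTGP}, $f(\zero)=0$ and a query is one evaluation of $f$.
Asymptotic bounds assume $n\ge2$.

\textbf{Deficit.}
Fix an optimal solution $\oo$. We measure the missing utility of $\s$ by
\[
D(\s)=\max\{0,\,T-2f(\s)\}.
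\]
Thus $D(\zero)=T$, and the target $f(\s)\ge(1-\delta)T/2$ is equivalent to
$D(\s)\le\delta T$.

\section{Analysis of the Fast Stochastic Algorithm}
\label{sec:alg}

We treat one run with a fixed guess first, then the full algorithm, and
finally the deterministic alternative.

\subsection{\FBo{} Algorithm}

Algorithm~\ref{alg:sg} receives a real guess $v\ge1$. Its sample sizes are
\[
\Upsilon_j=\max\left\{8\Big\lceil\frac{4n}{v}\Big\rceil,\
\Big\lceil\frac{n-j+1}{v-j+1}\ln\frac n\delta\Big\rceil\right\},
\]
where the second term is omitted for $j>v$. Since $D=T-2\min\{f,T/2\}$,
minimizing $D$ is the same as maximizing the gain of the truncated function
$\min\{f,T/2\}$, which is the rule of~\cite{NTGP}.

\begin{algorithm}[ht]
\KwIn{$(V,f,k,T)$, $\delta\in(0,1)$, $v\ge1$.}
$\s^0\leftarrow\zero$,\quad
$t\leftarrow\min\{n,\lceil\frac v2\ln\frac1\delta\rceil\}$\\
\For{$j=1$ \KwTo $t$}{
$R^j\leftarrow$ a uniform subset of $V\setminus\supp(\s^{j-1})$ of size
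$\min\{\Upsilon_j,\,n-j+1\}$\\
choose $(e,i)\in R^j\times[k]$ minimizing $D(\s^{j-1}\sqcup(e,i))$\\
$\s^j\leftarrow\s^{j-1}\sqcup(e,i)$
}
\Return $\s^t$
\caption{\FBo}
\label{alg:sg}
\end{algorithm}

\begin{lemma}
\label{lem:gap}
Suppose that $\s$ is built from $\zero$ by adding elements one at a time, each
in a best position at that time. Let $X=\supp(\oo)\setminus\supp(\s)$. Then
$D(\s)\le\sum_{e\in X}g_e(\s)$.
\end{lemma}

\begin{proof}
Let $\oo_{\s}$ agree with $\s$ on $\supp(\s)$ and with $\oo$ elsewhere. Adding
$e$ to $\s$ raises $f(\s)$ by $g_e(\s)$. It lowers $f(\oo_{\s})$ by at most as
much: removing $e$ from its old position, if any, costs at most $g_e(\s)$
by~\eqref{eq:dr}, and inserting it in the new one costs nothing by
monotonicity. So $f(\s)+f(\oo_{\s})$ never falls below its initial value
$f(\oo)\ge T$. As $\oo_{\s}$ extends $\s$ by the elements of $X$,
\eqref{eq:dr} gives
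\[
T\le f(\s)+f(\oo_{\s})\le2f(\s)+\sum_{e\in X}g_e(\s).
\]
The last sum is nonnegative, so the claim follows.\qed
\end{proof}

As long as the deficit stays positive, the truncation has no effect and
Algorithm~\ref{alg:sg} uses best positions. If the deficit is zero, the
conclusion of Lemma~\ref{lem:gap} is trivial. Hence that conclusion holds for
every $\s^j$.

\begin{lemma}
\label{lem:step}
If $v\ge\frac43\opt$, then
$\E[D(\s^j)^4\mid\s^{j-1}]\le\exp(-10/v)\,D(\s^{j-1})^4$ for $1\le j\le t$.
\end{lemma}

\begin{proof}
Fix $\s=\s^{j-1}$ and let $X$ be as in Lemma~\ref{lem:gap}. The deficit never
grows, so we may assume $D(\s)>0$, and then $X\ne\emptyset$. Generate $R^j$ by
making eight blocks of $\lceil4n/v\rceil$ independent uniform draws from
$V\setminus\supp(\s)$, and then adding uniformly random new elements up to the
required size. By symmetry, the resulting set is uniform.

A block meets $X$ with probability at least
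$1-\exp(-4|X|/v)\ge5|X|/(4v)$. Here we used $4|X|/v\le3$ and the bound
$1-\exp(-z)\ge5z/16$ on $[0,3]$, which follows from concavity and
$\exp(3)>16$. By symmetry, each $e\in X$ is the first element of $X$ drawn in
the block with probability at least $5/(4v)$.

Let $Y_l=\min\{1,g_e(\s)/D(\s)\}$, where $e$ is this first element in block
$l$, and let $Y_l=0$ if the block misses $X$. The variables $Y_1,\ldots,Y_8$
are independent, and Lemma~\ref{lem:gap} gives
\[
\E[Y_l]\ge\frac5{4v}\sum_{e\in X}\min\Big\{1,\frac{g_e(\s)}{D(\s)}\Big\}
\ge\frac5{4v}.
\]
The algorithm may choose any drawn element, so for every $l$,
\[
D(\s^j)/D(\s)\le\max\{0,1-2Y_l\}\le(1-Y_l)^2 .
\]
Take square roots, multiply over the eight blocks, and use independence:
\[
\E\big[(D(\s^j)/D(\s))^4\big]\le\prod_{l=1}^8\big(1-\E[Y_l]\big)
\le\exp(-10/v).
\]
This is the claim.\qed
\end{proof}

\begin{theorem}
\label{thm:run}
For $1\le v\le3n$, Algorithm~\ref{alg:sg} makes
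$O(nk\log n\log\frac n\delta)$ queries. If $v\ge\frac43\opt$, then
$D(\s^t)\le\delta T$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Each sampled element costs $k$ queries. The number of sampled elements is at
most
\[
t\Big(\frac{32n}{v}+9\Big)+\sum_{1\le j\le v}\frac{n\ln(n/\delta)}{v-j+1}
\le16n\ln\frac1\delta+41n+n(1+\ln v)\ln\frac n\delta ,
\]
which gives the first claim. If $t=n$, then $D(\s^t)=0$ by
Lemma~\ref{lem:gap}. Otherwise $t\ge\frac v2\ln\frac1\delta$, and Markov's
inequality and Lemma~\ref{lem:step} give
\[
\Pr[D(\s^t)>\delta T]\le\frac{\E[D(\s^t)^4]}{\delta^4T^4}
\le\frac{\exp(-10t/v)}{\delta^4}\le\delta .
\]
This proves the second claim.\qed
\end{proof}

\subsection{\FB{} Algorithm}

Algorithm~\ref{alg:fast} runs \FBo{} once for each guess and keeps the
smallest successful candidate.

\begin{algorithm}[ht]
\KwIn{$(V,f,k,T)$, $\epsilon,\delta\in(0,1)$.}
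\ForEach{$v\in\{1,\,1+\epsilon,\,(1+\epsilon)^2,\ldots\}$ with $v\le3n$}{
$\s_v\leftarrow\FBo(V,f,k,T,\delta,v)$
}
\Return a smallest $\s_v$ with $f(\s_v)\ge(1-\delta)T/2$, or $\zero$ if there
is none
\caption{\FB}
\label{alg:fast}
\end{algorithm}

\begin{theorem}
\label{thm:main}
For all $\epsilon,\delta\in(0,1)$, Algorithm~\ref{alg:fast} makes
$O(\frac{nk\log^2n}{\epsilon}\log\frac n\delta)$ queries. With probability at
least $1-\delta$, its output $\s$ satisfies
\[
f(\s)\ge\frac{1-\delta}{2}\,T\qquad\text{and}\qquad
|\s|\le\max\Big\{1,\ (1+\epsilon)\ln\frac1\delta\cdot\opt\Big\}.
\]
\end{theorem}

\begin{proof}
There are $O(\epsilon^{-1}\log n)$ guesses, so Theorem~\ref{thm:run} gives the
query bound. It remains to exhibit one successful candidate of size at most
$\max\{1,B\}$.

If $B\ge2$, take a guess with
$\frac43\opt\le v\le\frac43(1+\epsilon)\opt<3n$. By Theorem~\ref{thm:run}, it
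succeeds with probability at least $1-\delta$. Its size is at most
$\lceil2B/3\rceil\le B$.

If $B<2$, then $\ln\frac1\delta<2/\opt\le2$. The run with $v=1$ therefore
makes one iteration, in which it samples all of $V$. By Lemma~\ref{lem:gap},
some element has $g_e(\zero)\ge T/\opt$. The resulting deficit is thus at most
$\max\{0,1-2/\opt\}\,T\le\exp(-2/\opt)\,T\le\delta T$.\qed
\end{proof}

\begin{remark}
The approximation guarantee used only the first term of $\Upsilon_j$. Dropping
the second term therefore preserves it and lowers the number of queries to
$O(\frac{nk\log n}{\epsilon}(1+\log\frac1\delta))$.
\end{remark}

\subsection{Threshold Algorithm}
\label{sec:det}

If the algorithm may be changed, Lemma~\ref{lem:gap} alone is enough. Start
with $\s=\zero$ and $\tau=T$, and repeat the following \emph{pass}. Divide
$\tau$ by $1+\epsilon$, then scan the unselected elements, adding $e$ in a
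best position whenever $g_e(\s)\ge\tau$. Stop as soon as $D(\s)\le\delta T$,
even in the middle of a pass.

\begin{theorem}
\label{thm:det}
This algorithm makes $O(\frac{nk}{\epsilon}\log\frac n\delta)$ queries and
always returns $\s$ with $f(\s)\ge(1-\delta)T/2$ and
$|\s|\le\lceil B/2\rceil$.
\end{theorem}

\begin{proof}
We have $D(\s)\le\tau\cdot\opt$ at the start. By Lemma~\ref{lem:gap}, the same
holds after each complete pass, since by~\eqref{eq:dr} every unselected
element then has $g_e(\s)<\tau$. So there are at most
$\lceil\log_{1+\epsilon}(n/\delta)\rceil$ passes, each with at most $nk$
queries. It also follows that every addition gains at least
$\tau\ge D(\s)/((1+\epsilon)\opt)$, and hence multiplies the deficit by at
most $\exp(-2/((1+\epsilon)\opt))=\delta^{2/B}$. The algorithm therefore stops
within $\lceil B/2\rceil$ additions.\qed
\end{proof}

\section{Conclusions}
\label{sec:con}

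The guarantee of \FB{} follows from one exchange inequality and one moment
bound, and samples of size $O(n/v)$ suffice for it. We chose the constants to
keep the proof short. How small can the minimum sample size be made?

\end{document}
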